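# Constrained consensus in Hilbert spaces: recurrent inequalities and seven forbidden minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that average their neighbors' states and project onto their own closed convex sets can find a common point of these sets in $\mathbb R^d$, even if their bidirectional interactions are separated by arbitrarily long pauses. Their distances to any common point obey a recurrent inequality whose bounded solutions reach consensus, a property called consensus dichotomy. Since the inequality does not depend on the dimension, one may expect it to give weak convergence in every Hilbert space.

We show that the answer depends on the communication graph, and determine how. Suppose that the self-weights and all non-zero weights are bounded away from zero. In an infinite-dimensional Hilbert space, weak convergence holds for all intersecting closed convex sets and all consensus dichotomic weight sequences on a connected graph if and only if the graph has none of seven explicit graphs as a minor. Thus convergence is guaranteed for five agents, can fail on a ring of six, and is guaranteed on a tree exactly when the tree is a caterpillar. The counterexamples have symmetric weights. For affine sets no restriction on the graph is needed.

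## I. Introduction

A group of agents, each knowing one closed convex set, can compute a point common to all the sets by averaging and projecting. This *constrained consensus* algorithm was introduced in [1]. Its variants solve linear equations [2], [3] and find common fixed points [4]. The standard convergence results concern finite-dimensional states and networks that are connected over every time window of a fixed length.

Proskurnikov and Cao [5] traced the convergence of such algorithms to a scalar fact. The agents' distances to a common point obey the recurrent inequality $x(k+1)\le W(k)x(k)$, and under suitable connectivity each of its bounded solutions tends to consensus. For bidirectional interactions this *consensus dichotomy* requires no bound on the pauses between interactions. The method was developed further in [6] and applied there to fixed point problems in finite dimensions. The inequality itself is the same in every dimension. Does it still yield constrained consensus when the states are signals, functions or other elements of a Hilbert space?

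The appropriate notion is weak convergence, since even alternating projections onto two sets may fail to converge in norm [7]. The closest earlier results concern a single point that is projected onto finitely many sets in an arbitrary order. Its orbit converges weakly for subspaces [8] and for three convex sets [9], whereas norm convergence can fail for subspaces [10], [11]. Weak limit points for more convex sets are studied in [12]. A network has additional structure. It carries many points, an agent cannot move without a neighbor nearby, and an agent that is left behind has to be picked up later.

In this paper we show that this structure leads to a criterion of Kuratowski type. For uniformly positive weights, consensus dichotomy guarantees weak constrained consensus on a graph exactly when the graph avoids seven minors. The proof of sufficiency uses the norm of an agent's weak limit as a clock. Measured by this clock, the agents always travel in connected groups of at least two, and convergence becomes a question about how such groups can split and merge. The proof of necessity turns a suitable pattern of splits and merges into convex sets with a weakly divergent solution.

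## II. Problem Setup

### A. Preliminaries

Let $V=\{1,\ldots,n\}$ and let $G$ be a connected undirected graph on $V$. A set of nodes is *connected* if it induces a connected subgraph. A *minor* of $G$ is a graph obtained from a subgraph by contracting edges.

A sequence of stochastic matrices $W(k)=(w_{ij}(k))$ is a sequence *on $G$* if $w_{ij}(k)>0$ with $i\ne j$ occurs only when $ij$ is an edge of $G$. We call $j$ a *neighbor of $i$ at time $k$* if $w_{ij}(k)>0$.

**Assumption 1.** There is $\delta>0$ such that $w_{ii}(k)\ge\delta$ and $w_{ij}(k)\in\{0\}\cup[\delta,1]$ for all $i,j,k$.

### B. Consensus dichotomy and constrained consensus

**Definition 1** ([5]). The inequality
$$x(k+1)\le W(k)x(k),\qquad k=0,1,\ldots\tag{1}$$
is *consensus dichotomic* if the components of each bounded solution have a common limit.

**Proposition 1** ([5, Theorem 3]). Let Assumption 1 hold, let $w_{ij}(k)>0\Leftrightarrow w_{ji}(k)>0$, and let the pairs that interact infinitely often form a connected graph on $V$. Then (1) is consensus dichotomic.

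Let $\mathcal H$ be a real Hilbert space. Agent $i$ has a state $\xi_i(k)\in\mathcal H$ and a closed convex set $\Xi_i$ with projection $P_i$. We write $\Xi_S=\bigcap_{i\in S}\Xi_i$. Following [5], we consider three protocols:
$$\xi_i(k+1)=P_i\Big[\sum\nolimits_jw_{ij}(k)\xi_j(k)\Big],\tag{2}$$
$$\xi_i(k+1)=P_i\Big[\sum\nolimits_jw_{ij}(k)P_j\xi_j(k)\Big],\tag{3}$$
$$\xi_i(k+1)=w_{ii}(k)P_i\xi_i(k)+\sum\nolimits_{j\ne i}w_{ij}(k)\xi_j(k).\tag{4}$$

**Definition 2.** A protocol with given matrices $W(k)$ establishes *weak constrained consensus* if, for all closed convex sets with $\Xi_V\neq\emptyset$ and all initial states, the sequences $\xi_i(k)$ converge weakly to the same point of $\Xi_V$.

Our goal is to find all graphs on which consensus dichotomy implies this property.

## III. Main Results

### A. A criterion of weak constrained consensus

The following graphs are called *forbidden*.

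| Graph | Description | Nodes |
|---|---|---|
| $F_1$ | a 6-cycle | 6 |
| $F_2$ | a 5-cycle with one pendant edge | 6 |
| $F_3$ | a 4-cycle with a pendant edge at each of two adjacent nodes | 6 |
| $F_4$ | a triangle with a pendant edge at each node | 6 |
| $F_5$ | three two-edge paths with a common end | 7 |
| $F_6$ | two 4-cycles with exactly one common node | 7 |
| $F_7$ | a 4-cycle with a pendant two-edge path at each of two opposite nodes | 8 |

**Theorem 1.** Let $\mathcal H$ be infinite-dimensional, let $G$ be connected, and fix one of the protocols (2)–(4). The following statements are equivalent.

1. None of $F_1,\ldots,F_7$ is a minor of $G$.
2. Weak constrained consensus is established for every sequence $W(k)$ on $G$ that satisfies Assumption 1 and makes (1) consensus dichotomic.
3. Weak constrained consensus is established for every sequence of symmetric matrices on $G$ that satisfies Assumption 1 and uses each edge infinitely often.

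If these statements fail, the sets can be chosen bounded, and the matrices as in statement 3, so that no agent's state converges weakly.

Statement 2 allows directed interactions. The results of this section are proved in the Appendix.

### B. Anchors and sweeps

The seven graphs arise from an alternative concerning partitions. A partition of the nodes is *admissible* if each block is connected and has at least two nodes. Two partitions are *comparable* if one refines the other, equality being allowed. A non-empty family of admissible partitions is *linked* if any two members are joined by a sequence of members in which consecutive terms are comparable.

**Definition 3.** An *anchor* is a set $D$, consisting of one node or of three pairwise adjacent nodes, with two properties:

- every admissible partition $\mathcal P$ has a block $\mathcal A(\mathcal P)$ that contains more than half of $D$;
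- in every linked family, one of the blocks $\mathcal A(\mathcal P)$ contains all the others.

Note that $\mathcal A(\mathcal P)\subseteq\mathcal A(\mathcal P')$ whenever $\mathcal P$ refines $\mathcal P'$.

**Definition 4.** Let $\mathcal P_0,\ldots,\mathcal P_K=\mathcal P_0$ be admissible partitions, consecutive ones being comparable. For $B\subseteq V$, a *$B$-chain of length $j$* is a sequence of blocks $B_0\in\mathcal P_0,\ldots,B_j\in\mathcal P_j$ with $\emptyset\ne B_{l-1}\cap B_l\subseteq B$ for $1\le l\le j$. The partitions form a *sweep* if there is no $B$-chain of length $K$ for any block $B$ of any $\mathcal P_l$.

**Lemma 1.** A connected graph with at least two nodes has a sweep if it has a forbidden minor, and has an anchor otherwise.

Informally, a group of agents cannot move away from a point that belongs to all of their sets. An anchor provides a group that stays subject to this restriction. A sweep removes the restriction for every point at which a group has been together.

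### C. Cases in which the graph plays no role

**Theorem 2.** Let Assumption 1 hold and let (1) be consensus dichotomic. Suppose that $\Xi_V\ne\emptyset$ and that one of the following conditions holds:

- (a) $\mathcal H$ is finite-dimensional;
- (b) for some $T$, the graph of $W(k)+\cdots+W(k+T)$ is strongly connected for every $k$;
- (c) all $\Xi_i$ are closed affine subspaces.

Then, on any graph, the states in (2)–(4) converge weakly to the same point of $\Xi_V$.

Cases (a) and (b) are close to known results [1], [5], [6] and are included for comparison. Case (c) is a network counterpart of the Amemiya–Ando theorem [8]. Divergence thus needs infinite dimension, unbounded pauses, a non-affine set and a forbidden minor, all at once.

## IV. Examples and Applications

In this section $\mathcal H$ is infinite-dimensional. A graph is called *safe* if it satisfies the statements of Theorem 1.

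### A. Small networks and rings

**Corollary 1.** Weak constrained consensus holds for all $n$-agent networks satisfying the hypotheses of Proposition 1 if and only if $n\le5$. A ring is safe if and only if it has at most five nodes.

*Proof.* Every forbidden graph has at least six nodes, and every longer ring contracts to $F_1$. ∎

### B. Trees and networks with two hubs

A *caterpillar* is a tree in which every node lies on, or is adjacent to, one fixed path.

**Corollary 2.** A tree is safe if and only if it is a caterpillar. Every connected graph without three disjoint edges is safe.

*Proof.* The only acyclic forbidden graph is $F_5$. Connected minors of caterpillars are caterpillars, and $F_5$ is not one. If a tree is not a caterpillar, then some node has three neighbors that are not leaves, which gives $F_5$. Finally, each forbidden graph has three disjoint edges, and so does any graph containing it as a minor. ∎

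For example, two servers with any number of clients that talk only to the servers form a safe network. A path of six agents is safe, but a link between its ends destroys the guarantee.

### C. Linear operator equations

Suppose that agent $i$ knows an equation $A_i\xi=b_i$ with a bounded linear operator $A_i$, and that the equations have a common solution. Under the hypotheses of Proposition 1, Theorem 2(c) gives weak convergence to a common solution on any graph. No condition on the angles between the solution sets is needed.

## V. Conclusions

Under Assumption 1, consensus dichotomy guarantees weak constrained consensus in an infinite-dimensional Hilbert space precisely on the graphs that avoid seven minors. On every other graph the agents' distances to each feasible point still reach consensus, while their states may have no weak limit. The criterion concerns all schedules on a graph. It does not describe the individual schedules that converge on an unsafe graph.

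## Appendix: Proofs of Lemma 1 and Theorems 1–2

In Theorem 1, the implication 2⇒3 follows from Proposition 1. We prove 1⇒2 in Part C and 3⇒1 in Part D.

Several ingredients have antecedents. Inequalities between weak limit points such as (6) are used for a single orbit in [9], [12]. The idea of making projections creep along a prescribed curve is due to Hundal [7]. Rapidly separated scales and turns into new orthogonal directions appear in [10], [11], and a Gaussian curve is used in [13].

### A. Proof of Lemma 1

**Sweeps.** The branch sets of a minor of a connected graph can be enlarged to cover all nodes. Replacing nodes by branch sets turns a sweep of the minor into a sweep of the graph. It therefore suffices to treat $F_1,\ldots,F_7$.

For each we give a cyclic list of partitions, writing unions by juxtaposition. To obtain the sweep, write every partition twice in a row, run through the list twice, and close with the first partition. Because of the doubling, a $B$-chain occupies a block contained in $B$ at every listed partition. It is enough to check maximal blocks $B$.

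*Graphs $F_1$–$F_4$.* These are exactly the graphs formed by three disjoint edges $X,Y,Z$ and one more edge between each two of them. Take
$$XY|Z,\quad X|Y|Z,\quad YZ|X,\quad X|Y|Z,\quad ZX|Y,\quad X|Y|Z.$$
An $XY$-chain must occupy $X$ at $YZ|X$. It stays in $X$ at the next partition and then enters $ZX\not\subseteq XY$, which is impossible. The other cases follow by cyclic symmetry.

*Graph $F_5$*, with center $o$ and two-node legs $X,Y,Z$. The same argument applies to
$$oXY|Z,\quad oY|X|Z,\quad oYZ|X,\quad oZ|X|Y,\quad oZX|Y,\quad oX|Y|Z.$$

*Graph $F_6$*, with cycles $xyuz$ and $xy'u'z'$. Take the two-block partitions that cut off $uy$, $u'y'$, $uz$, $u'z'$, in this order. Insert the common refinement between each two cyclically consecutive ones. The maximal blocks are the complements of the four pairs. Neither block of the partition that cuts off $uz$ lies in $V\setminus uy$, so there is no chain for this block. The other cases are symmetric.

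*Graph $F_7$*, with cycle $xyuz$ and two-node legs $X$ at $x$ and $Z$ at $u$. Go forth and back along
$$Xxy|zuZ,\quad X|xy|zu|Z,\quad X|xyzu|Z,\quad X|xz|yu|Z,\quad Xxz|yuZ.$$
For every block $B$ in this list, either the first or the last partition has no block inside $B$.

**Anchors.** Suppose there is no forbidden minor. Call $S$ a *side* if $\{S,V\setminus S\}$ is admissible. We need three facts.

*(i) No three sides are pairwise disjoint.* Suppose they are. If a component of the remaining nodes is adjacent to all three, we obtain $F_5$. Otherwise, each two sides are joined directly or through a component adjacent to these two only, because the complement of the third is connected. Contracting each side and each joining path to an edge gives one of $F_1,\ldots,F_4$.

*(ii) The blocks of an admissible partition other than $\{V\}$ are arranged in a path, whose two end blocks are sides.* Indeed, a connected graph other than a path has three nodes that are not cut nodes. In the adjacency graph of the blocks these would contradict (i).

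*(iii) If two sides $S,T$ intersect, are not nested and do not cover $V$, then a cycle of length at least four meets both $S$ and $V\setminus S$.* Each of $S$ and $V\setminus S$ contains an edge between $T$ and $V\setminus T$. Join these two disjoint edges by a path in $T$ and a path in $V\setminus T$.

If $n\le5$, admissible partitions have at most two blocks. A linked family then contains $\{V\}$ or has a single member, so any node is an anchor. Let $n\ge6$. Since $F_1,F_2$ are excluded, all cycles have length at most four.

*Case 1: there is no 4-cycle.* If there is no side, then $\{V\}$ is the only admissible partition and we are done. Otherwise take a minimal side $L$ and a node $u\in L$. By (iii) and minimality, every side containing $u$ contains $L$. By (i), $u$ then lies in an end block of every admissible partition other than $\{V\}$, and two sides containing $u$ cannot cover $V$. By (iii) such sides are nested. Hence $\{u\}$ is an anchor.

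*Case 2: there is a 4-cycle.* Let $Q$ be the node set of the maximal 2-connected subgraph containing it. Since $F_6$ is excluded, all 4-cycles lie in $Q$. We claim that $Q=\{x,u\}\cup Y$, where each node of $Y$ is adjacent to both $x$ and $u$ and has no neighbor outside $Q$.

- Let $|Q|=4$. As $F_3$ is excluded, two consecutive nodes of a 4-cycle cannot both have outside neighbors. This gives the claim. If $Q$ is complete, only one node has outside neighbors, and we call it $x$.
- Let $|Q|\ge5$. Each further node of $Q$ lies on a path that meets the 4-cycle exactly in its two ends. To avoid longer cycles, all such paths must have two edges and join the same opposite pair $x,u$, and no two nodes of $Y$ may be adjacent. An outside neighbor of a node of $Y$ would give $F_3$.

Delete the edges inside $Q$, and let $T_x,T_u$ be the components containing $x,u$. Since $F_7$ is excluded, we may assume that $T_u$ consists of $u$ and possibly some leaves attached to $u$. Put $L=Y\cup T_u$. Take $D=Q\setminus\{x\}$ if $Q$ is complete, and $D=\{u\}$ otherwise.

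In an admissible partition every node has an adjacent node in its own block. It follows that $\mathcal A(\mathcal P)$ exists and is of one of two types.

- Type I: it contains $x$, and then it contains $L$.
- Type II: it lies in $L$. Then the rest of $L$ lies in the block of $x$, unless $\mathcal A(\mathcal P)=T_u$ and $Y$ is a block.

For comparable partitions of type II, the blocks $\mathcal A$ are therefore equal, or one of them is $L$. So a linked family of type II partitions has a largest block $\mathcal A$.

Each type I block contains all type II blocks. It remains to show that type I blocks other than $V$ are nested. If such a block exists, then $L$ is a side. By (i), each of these blocks is an end block and no two of them cover $V$. They contain $Q$, so they are nested by (iii). ∎

### B. Weak limits and the proof of Theorem 2

In Parts B and C, Assumption 1 holds and (1) is consensus dichotomic. After a translation, $0\in\Xi_V$. The next statement follows the argument of [5, Section IV-C].

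**Proposition 2.** For each of the protocols (2)–(4):

- (a) if $a\in\Xi_j$ for all neighbors $j$ of $i$ at time $k$, then $\|\xi_i(k+1)-a\|\le\sum_jw_{ij}(k)\|\xi_j(k)-a\|$;
- (b) the norms $\|\xi_i(k)\|$ have a common limit $R$;
- (c) $\operatorname{dist}(\xi_i(k),\Xi_i)\to0$ and $\max\{\|\xi_i(k+1)-\xi_j(k)\|:w_{ij}(k)>0\}\to0$.

*Proof.* Statement (a) holds because projections are non-expansive. In each protocol $\xi_i(k+1)$ equals $\eta_i$ or $P_i\eta_i$, where $\eta_i=\sum_jw_{ij}\zeta_{ij}$ and $\zeta_{ij}$ equals $\xi_j(k)$ or $P_j\xi_j(k)$. Since $\|P_j\xi\|^2\le\|\xi\|^2-\|\xi-P_j\xi\|^2$,
$$\|\xi_i(k+1)\|^2+\|\xi_i(k+1)-\eta_i\|^2+\sum_jw_{ij}\big(\|\eta_i-\zeta_{ij}\|^2+\|\zeta_{ij}-\xi_j(k)\|^2\big)\le\sum_jw_{ij}\|\xi_j(k)\|^2 .$$
Thus the squared norms obey (1), which gives (b). The remaining terms on the left then tend to zero, which gives (c). ∎

**Late times.** To avoid repeated passage to subsequences, fix a free ultrafilter on $\mathbb N$. "For most $r$" means for all $r$ in some member of it. A *late time* is a sequence of times $t=(t_r)$ that tends to infinity along the ultrafilter. Statements about late times are understood to hold for most $r$. In particular, late times are totally ordered, and a choice among finitely many options is the same for most $r$. Expressions such as "the first time in $[s,t]$ at which…" are evaluated for each $r$ separately.

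Let $\omega_i(t)$ be the weak limit of $\xi_i(t_r)$ along the ultrafilter. We call $h_i(t)=\|\omega_i(t)\|^2\le R^2$ the *height* of agent $i$. By Proposition 2(c) and the weak closedness of $\Xi_i$,
$$\omega_i(t)\in\Xi_i,\qquad \omega_i(t+1)=\omega_i(t)=\omega_j(t)\ \text{ for each neighbor $j$ of $i$ at time $t$.}\tag{5}$$
Choose an orthonormal basis $(b_l)_{l\ge1}$ of the closed span of all states, and put $\|\xi\|_*^2=\sum_l2^{-l}\langle\xi,b_l\rangle^2$. Then $\|\cdot\|_*\le\|\cdot\|$, and $\|\cdot\|_*$ induces the weak topology on bounded subsets of this span.

A set $U\subseteq V$ is *autonomous* on $[s,t]$ if its members have no neighbors outside $U$ at times in $[s,t)$. Observe that $\|\xi_i(t_r)-a\|^2$ tends to $R^2-2\langle\omega_i(t),a\rangle+\|a\|^2$. Hence, for autonomous $U$, Proposition 2(a) gives
$$\min_{i\in U}\langle\omega_i(t),a\rangle\ge\min_{i\in U}\langle\omega_i(s),a\rangle\qquad\forall a\in\Xi_U.\tag{6}$$

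Our aim is the estimate
$$\|\omega_i(t)-\omega_i(s)\|^2\le C\,\big(h_i(t)-h_i(s)\big).\tag{7}$$
If $U$ is autonomous and all $\omega_i(s)$, $i\in U$, coincide, then (6) with $a=\omega_i(s)$ gives (7) for $i\in U$ with $C=1$. If (7) holds on two consecutive intervals with constants $C_1,C_2$, then it holds on their union with $C_1+C_2$, by the Cauchy–Schwarz inequality.

**Lemma 2.** If (7) holds for all $i$ and all $s\le t$, then the states converge weakly to the same point of $\Xi_V$.

*Proof.* Any two weak cluster points of $\xi_i(k)$ can be realized as $\omega_i(s),\omega_i(t)$ with $s\le t$, in either order. By (7) they coincide. So $\xi_i(k)$ has a weak limit in $\Xi_i$, and agents that interact infinitely often have the same limit.

These interactions connect $V$. Otherwise some non-empty proper subset eventually has no interaction with its complement. The vector that equals $\mathbf 1$ until then, and the indicator of this subset afterwards, would be a solution of (1) without consensus. ∎

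*Proof of Theorem 2.* In each case we verify (7).

(a) The limit configurations form a compact set, so some late time $s$ maximizes $\sum_ih_i(s)$. Group the agents by the value of $\omega_i(s)$. For small $\varepsilon$, suppose there is a first time $t>s$ at which some agent is at distance at least $\varepsilon$ from its state at $s$. The groups are autonomous on $[s,t]$, so (7) holds there with $C=1$. Then $\sum_ih_i(t)\ge\sum_ih_i(s)+\varepsilon^2$, a contradiction. Hence the states converge, and (7) is trivial.

(b) Proposition 2(c) gives $\xi_i(k)-\xi_j(k)\to0$ for all $i,j$. So all $\omega_i(s)$ coincide, and (7) holds with $C=1$.

(c) The sets are now linear subspaces. We show by induction on $|U|$ that $\omega_i$ is constant on $[s,t]$ for every member $i$ of an autonomous set $U$. If the limits of the members coincide at every $\tau\in[s,t]$, apply (6) on $[s,\tau]$ with $a=\omega_i(s)-\omega_i(\tau)$ to get $a=0$. Otherwise they differ at some $\tau$. Take the maximal subinterval around $\tau$ on which all members stay within $*$-distance $\varepsilon$ of their states at $\tau$. For small $\varepsilon$, the set $U$ splits there into smaller autonomous sets, so the limits are constant. By (5) and maximality, the subinterval is all of $[s,t]$. ∎

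### C. Proof of Theorem 1: sufficiency

Consider continuous curves $\gamma_i:I\to\Xi_i$ on a real interval $I$, indexed by the nodes of a graph $\Gamma$, with $\|\gamma_i(h)\|^2=h$. An edge $ij$ is *tight* at $h$ if $\gamma_i(h)=\gamma_j(h)$. Let $\mathcal P(h)$ be the partition into the components formed by tight edges. By continuity, $\mathcal P(h)$ refines $\mathcal P(h_0)$ for all $h$ near $h_0$.

**Lemma 3.** Let $\Gamma$ have at most $n$ nodes and no forbidden minor. Suppose that:

- (A) every $\mathcal P(h)$ is admissible;
- (B) if $i\in S\in\mathcal P(h_0)$ and $a\in\Xi_S$, then $\langle\gamma_i(h),a\rangle\ge\langle\gamma_i(h_0),a\rangle$ for all $h>h_0$ close enough to $h_0$.

Then $\|\gamma_i(h')-\gamma_i(h)\|\le c\sqrt{h'-h}$ for all $i$ and all $h<h'$ in $I$, where $c$ depends only on $n$.

*Proof.* We use induction on the number of edges, the case of no edges being vacuous by (A). Let $c'$ serve for graphs with fewer edges. Treating components separately, we may assume that $\Gamma$ is connected. Let $D$ be an anchor, and let $g(h)$ be the common value of the curves in $\mathcal A(\mathcal P(h))$. Near any $h_0$ this block lies in $\mathcal A(\mathcal P(h_0))$, so $g$ is continuous.

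The partitions occurring on $[h,h']$ form a linked family, because the interval is connected. Let $S$ be their largest block $\mathcal A$. We claim that
$$\|g(h')-g(h)\|\le|S|\sqrt{h'-h}.$$
The heights in $[h,h']$ with $\mathcal A=S$ form a closed set. Let $h_0$ be the least of them, and put $a=g(h_0)\in\Xi_S$. By (B), the continuous function $\langle g(\cdot),a\rangle$ does not drop immediately to the right of any point of $[h_0,h')$. It is therefore non-decreasing. Thus $\langle g(h'),a\rangle\ge h_0$, and so $\|g(h')-a\|^2\le h'-h_0$. On compact subintervals of $[h,h_0)$ the largest block is smaller than $S$. The claim follows by induction on $|S|$ and continuity.

We now pass the estimate along edges. Let $ij$ be an edge. Suppose that, whenever $ij$ is tight, $\gamma_j$ agrees with a curve that satisfies the required estimate with a constant $c''$. Cut $[h,h']$ at the first and last heights at which $ij$ is tight. On the outer pieces the induction hypothesis applies to $\Gamma$ without $ij$. It applies to the whole interval if $ij$ is never tight. Hence $\gamma_j$ satisfies the estimate with $c''+2c'$.

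If $D=\{u\}$, then $\gamma_u=g$. If $D$ is a triangle, apply the preceding paragraph to one of its edges and the curve $g$. In both cases one curve $\gamma_u$ satisfies the estimate with $n+2c'$. Moving along a spanning tree gives it for all curves with $c=n+2nc'$. ∎

From now on, $W(k)$ is a sequence on a graph $G$ with no forbidden minor.

**Lemma 4.** Let $U$ be autonomous on $[s,t]$. If (7) holds for its members on all subintervals with some constant, then it holds with $C_0=2nc^2$.

*Proof. Step 1: parametrization by height.* By hypothesis, $h_i$ is non-decreasing and $\omega_i(\tau)=\gamma_i(h_i(\tau))$, where $\gamma_i$ is Hölder continuous on the set of attained heights. We show that this set is an interval.

Let $\Omega=\{\omega_i(\tau):\tau\in[s,t]\}$. If $x$ is in the weak closure of $\Omega$, then the time minimizing $\|\xi_i-x\|_*$ on $[s,t]$ has limit $x$. So $\Omega$ is weakly compact. Suppose it splits into disjoint non-empty weakly compact parts, with $\omega_i(s)$ in the first. Let $\tau$ be the first time at which $\xi_i$ is $*$-nearer to the second part. Then $\omega_i(\tau-1)$ and $\omega_i(\tau)$ lie in different parts, contrary to (5). So $\Omega$ is weakly connected.

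By Hölder continuity, $\Omega$ is also compact in norm, and the two topologies agree on it. Hence the attained heights fill $[h_i(s),h_i(t)]$.

The endpoints of these ranges, for $i\in U$, cut each range into fewer than $2n$ open intervals. Fix one such interval $I$. Let $\Gamma$ be the subgraph of $G$ induced by the members of $U$ whose ranges contain $I$. By (5), if a member of $U$ has height $h\in I$ and a neighbor other than itself, then that neighbor belongs to $\Gamma$ and their edge is tight at $h$. It suffices to verify (A) and (B) on $I$, since the constants $c^2$ of consecutive intervals add.

*Step 2: property (A).* An agent whose only neighbor is itself projects its state onto its own set and then stays still. Its limit does not change. So agent $i$ has another neighbor at some height in every interval $[h,h+\varepsilon]\subset I$. By continuity, some edge at $i$ is tight at $h$.

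*Step 3: property (B).* Let $i\in S\in\mathcal P(h_0)$ and $a\in\Xi_S$. Take $h>h_0$ in $I$ such that no edge leaving $S$ is tight on $[h_0,h]$. Choose $\tau$ with $h_i(\tau)=h$, and for each $j\in S$ choose $\sigma_j$ with $h_j(\sigma_j)=h_0$.

For each $r$, build a path backwards in time from $(i,\tau)$. Stop at $(j,k)$ if $k\le\sigma_j$, or if $j$ has a neighbor outside $S$ at time $k-1$. Otherwise pass to $(l,k-1)$, where $l$ is the neighbor of $j$ whose state is farthest from $a$. Let $(j,\sigma)$ be the stopping point. By Proposition 2(a), the distance to $a$ does not decrease along this path. Therefore
$$\langle\gamma_i(h),a\rangle\ge\langle\omega_j(\sigma),a\rangle .$$

By staying with each agent between its first and last occurrence, we can replace the path by one with the same ends and fewer than $n$ changes of agent. Each change preserves the height, by (5). Hence $h_j(\sigma)\le h$.

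If $\sigma>\sigma_j$, then $h_j(\sigma)\in[h_0,h]$, and the outside neighbor gives a tight edge leaving $S$. This is excluded, so $\sigma\le\sigma_j$ and $h_j(\sigma)\le h_0$. In particular $\sigma<\tau$. The path did not stop at time $\sigma+1$, so its height there is at least $h_0$. By (5), $h_j(\sigma)=h_0$. Thus $\omega_j(\sigma)=\gamma_j(h_0)=\gamma_i(h_0)$, which proves (B). ∎

*Proof of 1⇒2.* By Lemma 2, it suffices to prove (7) with $C=C_0+1$ for the members of any set $U$ autonomous on $[s,t]$. We use induction on $|U|$. The case $|U|=1$ follows from (6). Put $\Delta(k)=\max_{i,j\in U}\|\xi_i(k)-\xi_j(k)\|_*$.

Suppose first that $\Delta\ge\varepsilon>0$ on $[s,t]$. Put $s_0=s$. Let $s_{l+1}$ be the first time in $[s_l,t]$ at which a member of $U$ is at $*$-distance at least $\varepsilon/(4n)$ from its state at $s_l$, or $t$ if there is none. At time $s_l$, the set $U$ splits into two non-empty parts at $*$-distance at least $\varepsilon/n$. By Proposition 2(c), both are autonomous on $[s_l,s_{l+1}]$, so the induction hypothesis applies there.

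Whenever $s_{l+1}<t$, the sum of the heights in $U$ thus grows by at least $\varepsilon^2/(16n^2C)$. The heights are bounded, so $s_l=t$ for some finite $l$. Then (7) holds on all subintervals with the constant $lC$. By Lemma 4 it holds with $C_0$.

In the remaining case, for each $\varepsilon>0$ there is a first time $s_\varepsilon\in[s,t]$ with $\Delta<\varepsilon$. By the first case and (5), estimate (7) holds with $C_0$ on all subintervals of $[s,s_\varepsilon]$. As $\varepsilon\downarrow0$, the heights $h_i(s_\varepsilon)$ increase to limits. So the points $\omega_i(s_\varepsilon)$ converge in norm, necessarily to a common point $a\in\Xi_U$, and
$$\|a-\omega_i(s)\|^2\le C_0\big(\|a\|^2-h_i(s)\big).$$
Applying (6) on $[s_\varepsilon,t]$ and letting $\varepsilon\downarrow0$ gives $\langle\omega_i(t),a\rangle\ge\|a\|^2$. Hence $\|\omega_i(t)-a\|^2\le h_i(t)-\|a\|^2$. The two estimates combine to (7) with $C_0+1$. ∎

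### D. Proof of Theorem 1: necessity

We call unit vectors *fresh* if they are orthogonal to each other and to everything introduced earlier. Only countably many are used, so they can be reserved in advance in any infinite-dimensional space. Fix orthonormal vectors $e_1,\ldots,e_n$, and put
$$e_S=\sum_{j\in S}e_j,\qquad \chi_i^S=e_i-\frac{e_S}{|S|}\quad(i\in S).$$

A *plan* is a bounded motion of the agents that starts at a common point and consists of a sequence of moves. In a move $(S,p,q)$, a connected set $S$ of at least two agents, all located at $p$, goes to $q$. The other agents stay still. We require that $S=V$ infinitely often, and impose two further conditions. First,
$$\langle e_i-e_j,a\rangle\ge0\quad\text{for all $j$ and every position $a$ of agent $i$.}\tag{8}$$
Second, for each move there is $M\ge0$ such that
$$\langle q-p+M\chi_i^S,\;a-q\rangle\ge0\tag{9}$$
whenever $i\in S$ and $a$ is $0$ or a position of $i$ after this move.

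By (8), $\langle\chi_i^S,a\rangle\ge0$ at all positions $a$ of agent $i$. Also, in a move $(S,p,q)$, the points $p,q$ are orthogonal to all $\chi^S_j$, $j\in S$.

**Lemma 5.** For every plan and every $\varepsilon>0$ there are bounded closed convex sets $\Xi_i\ni0$, matrices as in statement 3 of Theorem 1, and a solution of (2) that passes successively within $\varepsilon$ of all configurations of the plan.

*Proof. Step 1: a margin in (9).* Take a fresh vector $b$ and put $\beta_l=2^{-l}\beta_0$, with $\beta_0>0$ small. In move number $m$, add $\beta_{2m}b$ to $p$ and $\beta_{2m+1}b$ to $q$. We keep the names $p,q$ and write $v=q-p\ne0$. Now
$$\langle v+M\chi_i^S,a-q\rangle\ge\mu:=(\beta_{2m}-\beta_{2m+1})(\beta_{2m+1}-\beta_{2m+2})>0\tag{10}$$
for $a=0$ and for all $a$ on the segments of later moves of $i$.

*Step 2: one move.* Let $W=I-\mathcal L/n$, where $\mathcal L$ is the Laplacian of the subgraph induced by $S$, extended by zeros. This matrix is symmetric and satisfies Assumption 1 with $\delta=1/n$. Since $S$ is connected and $\sum_{i\in S}\chi_i^S=0$, there are unique vectors $z_i$, $i\in S$, with zero sum and
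$$z_i-\sum\nolimits_jw_{ij}z_j=\chi_i^S.$$
They lie in the span of the $\chi_j^S$, so they are orthogonal to $v$.

The matrix $Z_{ij}=\langle z_i,e_j\rangle$, $i,j\in S$, is the pseudoinverse of $I-W$ on $S$, and is symmetric. Its $i$th column has zero sum, and at each $j\ne i$ it is strictly smaller than its $W$-average. So this column has a strict positive maximum at $i$. Hence $\langle e_i-e_j,z_i\rangle>0$ for all $j\in V\setminus\{i\}$.

Fix $c_1>0$ with $c_1\|v\|^2>\max_i\langle\chi_i^S,z_i\rangle$, and take fresh vectors $f_i$, $i\in S$. For small $\lambda>0$ put
$$\theta=1-c_1\lambda^2,\qquad \zeta_i=\lambda(z_i+\alpha_if_i),\qquad X_i^l=q+\theta^l(\zeta_i-v),\quad l=0,\ldots,L.$$
Here $\alpha_i>0$ is defined by
$$(\theta-w_{ii})\alpha_i^2=c_1\|v\|^2+c_1\lambda^2\|z_i\|^2-\langle\chi_i^S,z_i\rangle .$$
It stays bounded as $\lambda\to0$, because $w_{ii}<1$. Direct computation gives $X_i^{l+1}-\sum_jw_{ij}X_j^l=\theta^l\nu_i$, where
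$$\nu_i=\lambda\chi_i^S+c_1\lambda^2(v-\zeta_i)+\lambda\Big(\alpha_if_i-\sum\nolimits_jw_{ij}\alpha_jf_j\Big).$$
The equation for $\alpha_i$ says exactly that $\langle\nu_i,\zeta_i-v\rangle=0$. So $\langle\nu_i,X_i^l-q\rangle=0$ for all $l$. For any $a$ orthogonal to the vectors $f_j$ of this move,
$$\langle\nu_i,a-q\rangle=\lambda\langle\chi_i^S,a\rangle+c_1\lambda^2\langle v-\lambda z_i,a-q\rangle.\tag{11}$$

*Step 3: compatibility of the moves.* Choose $\lambda$ and then $L\ge1$ for each move in turn. We make (11) non-negative at $0$ and at all points $X_i^l$ of the other moves of agent $i$.

There are finitely many earlier points. Each satisfies $\langle e_i-e_j,a\rangle>0$ for $j\neq i$, by (8) and Step 2. Hence $\langle\chi_i^S,a\rangle>0$, and (11) is positive at these points for small $\lambda$.

At $0$ and on later segments of $i$ we have $\langle\chi^S_i,a\rangle\ge0$. By (10) and boundedness, (11) is at least $c_1\lambda^2\mu/2$ there when $\lambda$ is small. The points $X_i^l$ of a later move are arbitrarily close to its segment if the parameter $\lambda$ of that move is small. Thus each move has only finitely many smallness conditions to meet.

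Let $\Xi_i$ be the closed convex hull of $0$ and all points $X_i^l$ of all moves of $i$. Then $\langle\nu_i,a-X_i^{l+1}\rangle\ge0$ for all $a\in\Xi_i$. This is the variational characterization of
$$X_i^{l+1}=P_i\Big[\sum\nolimits_jw_{ij}X_j^l\Big].$$

*Step 4: the solution.* For each move use its matrix $W$ for $L$ steps. Start every agent at the first point of its first move. Agents outside $S$ stay still. So the constructed points obey (2), except for the jumps between an agent's consecutive moves.

The total length of these jumps is arbitrarily small if $\beta_0$ is small, the numbers $\lambda$ decrease fast enough and the numbers $L$ are large enough. The same holds for the distance from the plan at the end of each move. One step of (2) is non-expansive in the norm $\max_i\|\xi_i\|$, so the true solution deviates by at most the total length of the jumps. Every edge is used infinitely often, since $S=V$ infinitely often. ∎

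If the initial states lie in their own sets, (3) coincides with (2). Protocol (4) reproduces (2) when the identity matrix is inserted after every $W(k)$. By Lemma 1, it remains to construct a weakly divergent plan from a sweep.

We first construct a motion that satisfies an approximate, homogeneous version of (9). In a *step*, all agents move at once, in groups that form an admissible partition. Members of a group share their initial and final points. Let $v_i$ be the displacement of agent $i$, and $S$ its group. The step has *defect at most $\kappa\ge0$* if, for some $M\ge0$ and all $i$,
$$\langle v_i+M\chi_i^S,a\rangle\ge-\kappa\tag{12}$$
at every position $a$ of agent $i$ from the beginning of this step onwards.

**Lemma 6.** If $G$ has a sweep, there is a sequence of steps in the ball of radius 2 that satisfies (8), has total defect at most $1/20$, and is divided into finite *excursions* $r=1,2,\ldots$ with the following properties.

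- All agents begin each excursion at $0$.
- They end excursion $r$ at a common point $x_r$, orthogonal to all $e_j$ and to all positions in later excursions. The return from $x_r$ to $0$ is not counted as a step.
- For a fixed $y_0\ne0$, each agent visits in each excursion a point $a$ with $\langle a,y_0\rangle=\|y_0\|^2$.

*Proof. Step 1: a guiding curve.* In a subspace $E$ orthogonal to the $e_j$, take unit vectors $\phi(t)$ with $\langle\phi(t),\phi(t')\rangle=e^{-(t-t')^2}$, for example shifts of a Gaussian in $L^2(\mathbb R)$. Put
$$y_s=\exp\Big(-2\sum_{l>s}l^{-2}\Big)\,\phi\Big(\sum_{l=1}^sl^{-1}\Big),\qquad u_0=y_0,\quad u_s=y_s-y_{s-1}.$$
Then $\|y_s\|\le1$, and $0<\langle y_s,y_l\rangle\to0$ as $l\to\infty$. Moreover, $\langle u_s,y_l\rangle>0$ for $l\ge s-1$. This is immediate for $l\ge s$, and for $l=s-1$ the product equals $\|y_{s-1}\|^2(e^{1/s^2}-1)$. Hence, for $s\ge1$,
$$m_s=\min\{\langle u_{s'},y\rangle:\ s'\le s,\ y\in[y_{s-1},y_s]\}>0 .$$

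*Step 2: potentials.* Extend the sweep periodically, and let $B_i(j)$ be the block of $\mathcal P_j$ containing $i$. For each block $B$ of the sweep and $0\le j\le K$, put $\varphi_B(i,j)=j$ if some $B$-chain of length $j$ ends at $B_i(j)$, and $\varphi_B(i,j)=j-K$ otherwise.

This function vanishes at $j=0$. It vanishes at $j=K$ by the definition of a sweep. Extend it periodically. Writing $S_i(j)=B_i(j)\cap B_i(j+1)$, we have
$$\varphi_B(i,j+1)-\varphi_B(i,j)\ge1\quad\text{whenever }S_i(j)\subseteq B,\tag{13}$$
because a $B$-chain ending at $B_i(j)$ can then be extended to $B_i(j+1)$.

*Step 3: stages.* Stage $s\ge1$ consists of $N_s$ steps with groups $S_i(j)$, where $K$ divides $N_s$. Take fresh vectors $g_{s,B}$, one for each block of the sweep. For $0\le j<N_s$, agent $i$ occupies the *vertex*
$$a_s(i,j)=y_{s-1}+\frac{j\,u_s+d_s(i,j)}{N_s}+\frac{g_{s,B}+e_B}{N_s^2},\qquad B=B_i(j).$$
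We call $B$ the *label* of this vertex. The last step ends at $a_{s+1}(i,0)$, or at $y_s$ if this is the final stage of an excursion. The corrections are
$$d_1=0,\qquad d_{s+1}(i,j)=d_s(i,j)+\Lambda_s\sum\nolimits_B\varphi_B(i,j)\,g_{s,B}.$$
Stage $0$ is a single step from $0$ to $a_1(i,0)$, with groups $B_i(0)$ and $N_0=1$.

Put $D_s=n+1+\max_{i,j}\|d_s(i,j)\|$ and $D_0=D_1$. This sequence is non-decreasing. Given $d_s$, choose
$$N_s\ge\max\{N_{s-1},\ 2sD_s^2,\ 2D_s^2/m_s\}.$$
Then choose $\Lambda_s$ so large that
$$\langle d_{s+1}(i,j+1)-d_{s+1}(i,j),\,a\rangle\ge10\tag{14}$$
for every vertex $a$ of stages $1,\ldots,s$ whose label contains $S_i(j)$. For stage $s$ this is possible by (13). For earlier stages it is inherited from $d_s$, since their vertices are orthogonal to the $g_{s,B}$.

A vertex of stage $l$ is a point of $[y_{l-1},y_l]$ plus a vector orthogonal to $E$ of norm at most $D_l/N_l\le1$. A displacement in stage $s\ge1$ satisfies
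$$N_sv_i=u_s+\big[d_s(i,j+1)-d_s(i,j)\big]+\eta,\qquad \eta\perp E,\quad\|\eta\|\le1.$$
The same holds in stage $0$ without the bracket. So the part of $N_sv_i$ orthogonal to $E$ has norm at most $2D_s$.

Consider a step of stage $s$ in which agent $i$ has group $S$. Let $a$ be a vertex of agent $i$ in stage $l$, with label $B$.

- If $l\ge s$, then $N_s\langle v_i,a\rangle\ge m_l-2D_l^2/N_l\ge0$.
- If $l<s$ and $S\subseteq B$, then $N_s\langle v_i,a\rangle\ge10-(2+1)\cdot2>0$ by (14).
- If $l<s$ and $S\not\subseteq B$, then $\langle\chi_i^S,a\rangle>0$. There are finitely many such vertices.

Thus, for large $M$, (12) holds with $\kappa=0$ at the vertices of agent $i$ in all stages.

*Step 4: excursions.* Put $\varepsilon_r=2^{-r}/100$. Choose integers $1=T_1<T_2<\cdots$ such that $T_{r+1}\ge1/\varepsilon_r$ and $\langle y_{T_r},y_l\rangle\le\varepsilon_r$ for all $l\ge T_{r+1}$. Write $\bar d_r=d_{T_{r+1}+1}$ and $\bar D_r=D_{T_{r+1}+1}$. Choose a multiple $J_r$ of $K$ with
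$$\bar D_r^2/J_r\le\varepsilon_r/(T_r+1).$$
Let $x_r$ be a fresh vector multiplied by $\|y_{T_r}\|$.

Excursion $r$ runs through stages $0,\ldots,T_r$ and arrives at $y_{T_r}$. It then makes $J_r$ *exit steps*, with groups $S_i(j)$, through the points
$$\cos\frac{\pi j}{2J_r}\,y_{T_r}+\sin\frac{\pi j}{2J_r}\,x_r+\frac{\bar d_r(i,j)}{J_r},\qquad j=0,\ldots,J_r .$$
Condition (8) and the three listed properties hold by construction. It remains to bound the defects.

Take a step of stage $s$ in excursion $r$ and an exit point $a$ of an excursion $r'\ge r$. Since $\langle u_s,y_{T_{r'}}\rangle>0$,
$$N_s\langle v_i,a\rangle\ge-2\bar D_{r'}^2/J_{r'}\ge-2\varepsilon_r/(T_r+1).$$
So the stages of excursion $r$ have total defect at most $2\varepsilon_r$.

For an exit step of excursion $r$, the vector $J_rv_i$ is the sum of an increment of $\bar d_r$ and a vector $-\alpha y_{T_r}+\alpha'x_r$ of norm at most 2, with $0\le\alpha\le2$.

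At vertices of stages $l\le T_{r+1}$ whose labels contain the group, (14) gives $J_r\langle v_i,a\rangle\ge10-4>0$. The finitely many other vertices of these stages are handled by a large $M$, as before. At the remaining non-zero positions, the two summands contribute at least the following amounts to $J_r\langle v_i,a\rangle$.

| Position $a$ | $-\alpha y_{T_r}+\alpha'x_r$ | Increment of $\bar d_r$ |
|---|---|---|
| vertex of a stage $l>T_{r+1}$ | $-2\varepsilon_r$ | $-2D_l^2/N_l\ge-\varepsilon_r$ |
| exit point of an excursion $r'>r$ | $-2\varepsilon_r$ | $-2\bar D_{r'}^2/J_{r'}\ge-\varepsilon_r$ |
| current or later point of the same exit | $-2/J_r\ge-2\varepsilon_r$ | $-2\bar D_r^2/J_r\ge-\varepsilon_r$ |

The last row uses the geometry of a quarter circle. A chord has non-negative inner product with all later points of the arc, and its product with its initial point is minus half its squared length.

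Each exit step therefore has defect at most $3\varepsilon_r/J_r$. The total defect is at most $5\sum_r\varepsilon_r=1/20$. ∎

*Proof of 3⇒1.* Let $G$ have a forbidden minor. We convert the motion of Lemma 6 into a plan by adding one more component, whose decrease pays for the defects.

*Step 1: turns.* Let $X\ne0$, let $\psi\perp X$ be a unit vector, and let $0<\rho<\|X\|$. For large $J$ we have $\varrho:=(\rho/\|X\|)^{1/J}\le\cos\frac{\pi}{2J}$. The *turn* from $X$ to $\rho\psi$ is the sequence
$$p_j=\varrho^j\Big(\cos\frac{\pi j}{2J}\,X+\sin\frac{\pi j}{2J}\,\|X\|\psi\Big),\qquad j=0,\ldots,J.$$
Let $a$ be a point whose projection onto the plane of the turn is some $p_l$ with $l>j$, or lies in $[0,\rho\psi]$. In the polar frame at $p_{j+1}$, both $p_{j+1}-p_j$ and $a-p_{j+1}$ have non-positive radial and non-negative tangential components. Hence
$$\langle p_{j+1}-p_j,\;a-p_{j+1}\rangle\ge0.\tag{15}$$

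*Step 2: the plan.* Dividing a step into equal parts divides its defect bound equally among them. We may thus assume $\sum\ell^2\le1/20$, where $\ell=\max_i\|v_i\|$ and the sum is over all steps.

Before each step, an agent located at $x$ in Lemma 6 will be located at $x+\rho\psi$, where $\rho=\sqrt{R^2-\|x\|^2}$. The number $R$ and the fresh vector $\psi$ are common to all agents. Initially $R^2=9$. A step from $x$ to $x'$ with defect at most $\kappa$ is replaced by two operations, performed by each of its groups in turn.

1. Move from $p=x+\rho\psi$ to $q=x'+\rho'\psi$, where $\rho'>0$ is determined by lowering $R^2$ by $\Theta=4\kappa+6\ell^2$.
2. Keeping $x'$ fixed, turn $\rho'\psi$ into the next fresh direction, lowering $R^2$ by a small amount common to all groups.

At the end of excursion $r$, all agents are at one point $x_r+\rho\psi$. The group $V$ then turns this whole vector into the next fresh direction. This is the required starting configuration for the next excursion.

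We have $\sum\Theta\le1/2$, and we let all turns together lower $R^2$ by at most $1/2$. Then always $R^2\ge8$, so $\rho,\rho'\ge2$. Condition (8) is preserved.

*Step 3: verification of (9).* Consider operation 1. By (12) with $a=x$, we have $\|x'\|^2-\|x\|^2\ge-2\kappa$. Hence
$$0\le\rho^2-\rho'^2=\Theta+\|x'\|^2-\|x\|^2\le\Theta+4\ell.$$
So $0\le\rho-\rho'\le\Theta/4+\ell$ and $\|q-p\|^2\le3\ell^2+\Theta/2$. It follows that
$$\langle q-p+M\chi_i^S,\;q\rangle=\tfrac12\big(\|q-p\|^2-\Theta\big)\le-\kappa .$$

At a position $a$ of the turn that follows, the left side of (9) equals $(\rho-\rho')(\rho'-\langle a,\psi\rangle)\ge0$. Every position after that turn is orthogonal to $\psi$. Its component in the space of Lemma 6 is a position covered by (12), or a multiple of one by a factor in $[0,1]$. So $\langle q-p+M\chi_i^S,a\rangle\ge-\kappa$ there, and also at $a=0$. This proves (9) for operation 1.

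After any turn, the agent's coordinate along the initial direction of the turn stays zero. For the turn that ends an excursion, this uses the orthogonality of $x_r$ to later excursions. The coordinate along the final direction only decreases, down to zero. Therefore (15) gives (9), with $M=0$, for all moves of turns.

We have constructed a plan. Along it, the inner product of each agent's position with $y_0$ takes each of the values $0$ and $\|y_0\|^2$ infinitely often. Lemma 5 with $\varepsilon<\|y_0\|/3$ gives a solution in which no agent's state converges weakly. This proves 3⇒1 and the last assertion of Theorem 1. ∎
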